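# Network median location with interval data: surveying demands until few sites remain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider median location problems whose vertex weights are intervals, where any weight can be learned exactly by paying for a survey. Surveying stops once a set of at most $r$ sites is known to contain an optimal location for all values of the unsurveyed weights. The benchmark is the cheapest set of surveys that a planner who knew the true weights could choose. For uniformly distributed weights on any $n$-vertex network, we give a randomized policy whose expected cost is $O(r^5\log n)$ times the expected benchmark. We do not claim that this policy runs in polynomial time. With a constant that depends on the balance, the bound extends to unknown, correlated densities whose conditional means stay away from the interval ends. For this class the factor $\log n$ is optimal for every fixed $r$. A factor of order $r/\log r$ is unavoidable even for uniform weights. On trees without zero-weight vertices of degree one or two, a fixed survey order achieves a ratio independent of both $n$ and $r$.

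## 1. Introduction

Let $G=(V,E)$ be a connected network with $n$ vertices, positive edge lengths and distance function $d$. The 1-median problem is

$$\min_{x\in G}\ \sum_{v_i\in V} w_i\,d(x,v_i). \tag{1}$$

It suffices to consider vertices (Hakimi, 1964). Suppose that each demand $w_i$ is known only to lie in an interval $[l_i,u_i]$ with $l_i\ge0$. Demir, Tansel and Scheuenstuhl (2005) call a set of sites *unionwise permanent* if it contains an optimal site for every realization of the demands. They compute the smallest such set on a tree and propose holding it as a working set until the demands become known.

They also ask what to do when this set is too large to afford, and suggest market surveys that refine the data until it is small enough. They leave open which demands to survey. This paper addresses that question. A survey of $v_i$ costs $c_i>0$ and reveals $w_i$, and the planner can afford $r$ sites. We compare the expected cost of a survey policy with the expected cost of the cheapest sufficient set of surveys in hindsight.

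Earlier work on buying data falls into three groups. The first is optimization under explorable uncertainty (Kahan, 1991) and priced information (Charikar *et al.*, 2002), from which we take the benchmark. When sums of unknown values must be compared, the worst-case ratio can be linear in the number of values (Erlebach *et al.*, 2016). The closest result to ours is due to Megow and Schlöter (2023). They find the cheapest of $m$ sets, together with its value, with ratio $O(\tau^{-1}\log^2m)$. They assume unit query costs and independent values, each exceeding the center of its interval with probability at least $\tau$. Their constant depends on the interval limits.

The second group is sequential testing with known independent distributions, where the benchmark is the best policy. Constant ratios are known for one linear inequality (Deshpande *et al.*, 2016) and for several thresholds on one linear function (Ghuge *et al.*, 2021). The latter paper also gives a ratio of $O(d^2\log d)$ for $d$ inequalities. The third group puts sampling effort into a stochastic location model (Abtahi *et al.*, 2026) and minimizes expected total cost, without certifying optimality.

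The results in the first two groups end with a single answer. We know of no earlier guarantee for a target of $r\ge2$ solutions, which raises two difficulties. First, a site can be made redundant by several others although none of them dominates it. Second, the answer is not unique: for the same true demands, different surveys may certify different working sets. The usual argument that certificates of different answers must contradict each other (Blum and Impagliazzo, 1987) is therefore not available.

Our main result, Theorem 1, applies to any $m$ solutions whose costs are affine in the uncertain data. Survey costs are arbitrary. The data must have a $\tau$-balanced density, as defined in Section 2, which the policy need not know. The ratio is

$$O\big(r^5\,\tau^{-2}\log^2(2/\tau)\,\log m\big).$$

It does not depend on the number of parameters or on any coefficient. The theorem bounds survey expenditure and not computing time. Theorem 2 shows that, for Problem (1), the logarithm is necessary for every fixed $r$ and $\tau$, and that a polynomial dependence on $r$ is necessary. Theorem 3 gives the ratio $244/\tau$ on trees, for all $r$ at once, provided that every vertex of degree at most two has $u_i>0$.

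We borrow several tools. Budget doubling and truncation of large coefficients are used as in Ghuge *et al.* (2021). Scaling a fractional solution and fixing its saturated entries follows Carr *et al.* (2000). The minimax step resembles that of Cheng *et al.* (2020), the reweighting in Lemma 4 adapts an idea of Cohen *et al.* (2015), and the weight updates are those of Littlestone and Warmuth (1994). The main new step is a pairwise test between working sets. If a sampled working set passes this test against a correct one, then, apart from events of small probability, it is itself correct and needs no larger budget.

Section 2 gives the model. Section 3 shows that a stopping rule based on regret admits no comparable guarantee. Section 4 contains the policy, the lower bounds and the result for trees. Section 5 concludes.

## 2. Surveys and stopping criteria

Let $N$ index the demands with $l_i<u_i$, and write $w_i=l_i+(u_i-l_i)t_i$. The true data are then a point $t\in[0,1]^N$. We consider any $m$ solutions $x$ with affine costs $f_x(t)$, keeping one copy of solutions whose cost functions are identical. In Problem (1), $m\le n$.

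After a set $S\subseteq N$ has been surveyed, the remaining uncertainty is the box

$$H(S,t)=\{p\in[0,1]^N: p_i=t_i\text{ for all }i\in S\}.$$

A nonempty set $Y$ of solutions *covers* a set $Y'$ on a box if $\min_{y\in Y}f_y\le\min_{y\in Y'}f_y$ throughout the box. It is *unionwise permanent* there if it covers all solutions. Fix $1\le r<m$, and call each $r$-element set of solutions a *working set*. Write $c(S)=\sum_{i\in S}c_i$, and define

$$\mathrm{OPT}_r(t)=\min\{c(Q):\text{some working set is unionwise permanent on }H(Q,t)\}.$$

A *policy* surveys parameters adaptively, possibly at random, until some working set is unionwise permanent on the current box. Its *ratio* is its expected cost divided by $\mathbb E\,\mathrm{OPT}_r$.

For $0<\tau\le1/2$, the distribution of $t$ is *$\tau$-balanced* if it has a density and, almost surely,

$$\tau\le\mathbb E[t_i\mid t_j,\ j\ne i]\le1-\tau\qquad(i\in N).$$

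The uniform distribution, which Demir *et al.* adopt, has $\tau=1/2$. The inequalities remain valid for the unsurveyed coordinates after conditioning on the history of a policy. Our policies use $\tau$ but nothing else about the distribution.

Let $t[G\leftarrow\sigma]$ denote $t$ with its coordinates in $G\subseteq N$ replaced by $\sigma$. Almost surely $t$ has the following two properties, which we assume from now on.

- **(T1)** The numbers $f_x(t)$ are distinct.
- **(T2)** If $Y$ is unionwise permanent on $H(S,t)$ and $G\subseteq N$, then $Y$ is unionwise permanent on $H(S,t[G\leftarrow\sigma])$ for a set of $\sigma\in[0,1]^G$ of positive measure.

For empty $G$, the single choice of $\sigma$ has measure one. Property (T2) follows from Fubini's theorem: in any closed set, the points whose section along $G$ is null form a null set.

Let $V'(S)$ be the set of solutions that are uniquely optimal somewhere in $H(S,t)$. By (T1), points at which all costs differ are dense in this box. Hence $V'(S)$ is its unique minimal unionwise permanent set. It shrinks as $S$ grows, and a policy may stop exactly when $|V'(S)|\le r$.

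**Example 1.** Let $f_1=t_1$, $f_2=1-t_1$ and $f_3=\frac14+t_2$. Initially all three solutions are needed. If a survey gives $t_2=0.4$, then $\{1,2\}$ is unionwise permanent, although neither member alone covers solution 3. When $c_1$ is large, two sites can be certified far more cheaply than one.

Networks are as general as the affine model.

**Lemma 1.** *Every instance with $m$ solutions and parameter set $N$ is equivalent to an instance of Problem (1) on $m+|N|+4$ vertices.*

**Proof.** Scale the costs so that $f_x=\beta_x+\sum_i\alpha_{xi}t_i$ has all coefficients in $[-1,1]$. Create a site of weight zero for each $x$. Join it to a vertex $v_i$ of weight $t_i$ by an edge of length $2+\alpha_{xi}$, for each $i$. Join it to a vertex of weight 1 by an edge of length $2+\beta_x$, and to three vertices of weight $\Omega=3|N|+4$ by unit edges.

The network is bipartite with edge lengths in $[1,3]$, so each edge is a shortest path. Site $x$ costs $f_x(t)+2+2\sum_it_i+3\Omega\le4\Omega-1$. Every other vertex costs at least $4\Omega$. ■

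## 3. Comparison to the minimax regret approach

The usual alternative to a working set is one site of small maximum regret (Averbakh and Berman, 2000). One could survey until some solution satisfies $f_x-\min_yf_y\le\delta$ throughout the box. Under this rule every policy can be far from the corresponding hindsight cost.

**Example 2.** Let $f_x=t_x$ for $x=1,\dots,m$, where $m\ge3$. Take uniform data, unit survey costs and $\delta=2(\ln m)/m$. With probability at least $1-m^{-2}$ some $t_x$ is at most $\delta$, and one survey suffices in hindsight. The expected hindsight cost is thus at most 2.

A policy cannot stop until it finds such a value or has made $m-1$ surveys. Its expected cost is at least

$$\frac{1-(1-\delta)^{m-1}}{\delta}\ge\frac{3m}{8\ln m}.$$

By Lemma 1, this occurs for vertex locations on a network.

The ratio for a regret threshold can therefore be almost linear in $m$. The logarithmic guarantee below depends on the exactness of unionwise permanence.

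## 4. Analysis

### 4.1. *Comparison of surveys*

For $a\in\mathbb R^N$ and $S\subseteq N$, put

$$\|a\|_S=\sum_{i\in S}|a_i|,\qquad g_t(S,a)=\sum_{i\in S}\big(a_i^+t_i+a_i^-(1-t_i)\big).$$

The *gain* $g_t(S,a)$ is the amount by which surveying $S$ raises the minimum of $a\cdot p$ over the box. It is additive in $S$ and lies in $[0,\|a\|_S]$. For a set $Z$ of solutions, let $W(Z)$ be the span of the gradients of $f_x-f_y$ for $x,y\in Z$. Its dimension is less than $|Z|$.

**Lemma 2.** *Let $Y,Y'\subseteq Z$, and suppose that $g_{t'}(S',a)\ge g_t(S,a)$ for all $a\in W(Z)$. If $Y$ covers $Y'$ on $H(S,t)$, then it does so on $H(S',t')$.*

**Proof.** Let $\Phi(p)=(f_x(p)-f_y(p))_{x,y\in Z}$. By hypothesis, every linear functional has a minimum over $\Phi(H(S',t'))$ at least as large as its minimum over $\Phi(H(S,t))$. Both images are compact and convex, so the first is contained in the second. Whether the covering inequality holds at $p$ depends only on $\Phi(p)$. ■

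Our policies work in phases with budgets $b_j=2^j\min_ic_i$, $j=0,1,\dots$. They stop as soon as $|V'|\le r$, and they survey everything once $b_j\ge c(N)$.

**Lemma 3.** *Suppose that, given any history at its start, a phase with budget $b$ has expected cost at most $\kappa b$. Suppose also that the conditional probability that $\mathrm{OPT}_r\le b$ and the phase ends without stopping is at most $1/4$. Then the ratio is at most $8\kappa$.*

**Proof.** If $|V'(\emptyset)|\le r$, nothing is spent. Otherwise $\mathrm{OPT}_r\ge b_0$. Let $p_j$ be the probability that phase $j$ begins. Then $p_{j+1}\le\Pr(\mathrm{OPT}_r>b_j)+p_j/4$, so

$$\sum_jb_jp_j\le\mathbb E\Big[b_0+\sum_{j:\,b_j<\mathrm{OPT}_r}2b_j\Big]+\frac12\sum_jb_jp_j .$$

The bracket is at most $4\,\mathrm{OPT}_r$. The sums are finite, so $\sum_jb_jp_j\le8\,\mathbb E\,\mathrm{OPT}_r$. ■

We use Chernoff bounds in their conditional form. If $Z_l\in[0,1]$ has conditional mean at least $\mu_l$ given the earlier terms, then for $\lambda>0$,

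$$\mathbb E\,e^{-\lambda\sum Z_l}\le e^{-(1-e^{-\lambda})\sum\mu_l}.$$

The corresponding upper-tail inequality holds when the conditional means are bounded above.

### 4.2. *Survey plans*

We next construct a random set of surveys that can replace any set of cost at most $b$, in all directions of a given subspace at once.

**Lemma 4.** *Let $W\subseteq\mathbb R^N$ be a subspace, let $G_1,G_2,\dots$ be finitely many disjoint subsets of $N$, let $q_l\in[0,1]$, and let $\Lambda>0$. There are $\omega_l,s_l\in[0,1]$ such that the seminorm*

$$\theta(a)=\Lambda^{-1}\sum_lq_l\omega_l\|a\|_{G_l}$$

*satisfies the following for all $a\in W$:*

(i) *$\omega_l\|a\|_{G_l}\le\theta(a)$ for every $l$;*

(ii) *$\|a\|_{G_l}\le s_l\theta(a)$ whenever $s_l<1$;*

(iii) *$\sum_lq_ls_l\le\Lambda\dim W$.*

**Proof.** Assume $W\neq\{0\}$. First add $\gamma\|a\|_N$ to $\theta$, with $\gamma>0$, so that $\theta$ is a norm. Among the vectors $\omega$ satisfying (i), which form a nonempty compact set, choose one of maximum sum. Put

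$$s_l=\max\{\omega_l\|a\|_{G_l}:a\in W,\ \theta(a)=1\}.$$

If $s_l<1$, then $\omega_l=1$, since otherwise $\omega_l$ could be increased slightly without violating (i). This gives (ii).

Choose a basis $(e_h)$ of $W$ consisting of $\theta$-unit vectors and having maximum absolute determinant. By Cramer's rule, every $\theta$-unit vector has coordinates in $[-1,1]$ in this basis. Thus $s_l\le\omega_l\sum_h\|e_h\|_{G_l}$, and

$$\sum_lq_ls_l\le\Lambda\sum_h\theta(e_h)=\Lambda\dim W.$$

Now let $\gamma\to0$ along a sequence on which $\omega$ and $s$ converge. If the limit of $s_l$ is below 1, then eventually $s_l<1$. All three properties therefore pass to the limit. ■

For $d\ge1$ and $0<\varepsilon<1$, define

$$\Lambda(d,\varepsilon)=\frac8\tau\ln\frac{2(33/\tau)^d}{\varepsilon}.$$

**Lemma 5.** *In Lemma 4, let $\dim W\le d$ and $\Lambda=\Lambda(d,\varepsilon)$. Suppose that the coordinates of $t$ in $\bigcup G_l$ satisfy the balance inequalities. Select each index $l$ with probability $q_l$, independently of the other indices and of $t$. With probability at least $1-\varepsilon$,*

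$$\Gamma_t(a):=\sum_{l\text{ selected}}\omega_l\,g_t(G_l,a)\ \ge\ 2\theta(a)\qquad\text{for all }a\in W. \tag{2}$$

**Proof.** Let $\bar\Gamma(a)=\sum_{l\text{ selected}}\omega_l\|a\|_{G_l}$. Then $|\Gamma_t(a)-\Gamma_t(a')|\le\bar\Gamma(a-a')$. By (i), $\bar\Gamma$ vanishes on the kernel of $\theta$, so we may work modulo this kernel. The $\theta$-unit sphere has a $(\tau/16)$-net with at most $(33/\tau)^d$ points.

At a net point, all terms of $\Gamma_t$ and $\bar\Gamma$ lie in $[0,1]$ by (i). The terms of $\bar\Gamma$ have total mean $\Lambda$. Those of $\Gamma_t$ have conditional means at least $\tau q_l\omega_l\|a\|_{G_l}$, and these bounds sum to $\tau\Lambda$. Hence $\bar\Gamma\le2\Lambda$ and $\Gamma_t\ge\tau\Lambda/2$ at that point, except with probability $2e^{-\tau\Lambda/8}$. By the choice of $\Lambda$, both inequalities hold on the whole net with probability at least $1-\varepsilon$.

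In that case the seminorm $\bar\Gamma$ is at most $2\Lambda/(1-\tau/16)\le4\Lambda$ on the sphere. Therefore $\Gamma_t\ge\tau\Lambda/2-4\Lambda\tau/16=\tau\Lambda/4\ge2$ on the sphere. ■

Let $I$ be the set of unsurveyed parameters. A *plan* is a finitely supported distribution of vectors $q\in[0,1]^I$. To *draw* a set $S$ from it, first draw $q$ and then include each $i$ independently with probability $q_i$. The *sure part* of $S$ is $P=\{i:q_i=1\}$.

Fix $d$ and $\varepsilon$. Given $q$ and a subspace $W$ of dimension at most $d$, apply Lemma 4 with $\Lambda=\Lambda(d,\varepsilon)$ to the singletons $\{i\}$, $i\in I\setminus P$. Call the draw *adequate* for $Q\subseteq I$ if $\sum_{i\in Q\setminus P}s_i<1$. Call it *lucky* for $t$ if (2) holds. By (ii), adequacy gives

$$\|a\|_{Q\setminus P}\le\theta(a)\qquad(a\in W). \tag{3}$$

A draw that is both adequate and lucky therefore satisfies

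$$g_t(S,a)\ge g_t(P,a)+\Gamma_t(a)\ge g_t(Q,a)\qquad(a\in W). \tag{4}$$

Adequacy does not involve $t$, and luck does not involve $Q$. This separation matters because the best $Q$ depends on $t$.

**Lemma 6.** *Let $W$ be a random subspace of dimension at most $d$ with finitely many possible values, let $b>0$, and put $K=2d\Lambda(d,\varepsilon)/\varepsilon$. There is a plan whose draws have expected cost at most $Kb$ and which has the following property. For every $Q\subseteq I$ with $c(Q)\le b$, a draw independent of $W$ is adequate for $Q$ with probability at least $1-\varepsilon$.*

**Proof.** Consider a zero-sum game in which we choose $q$ with $\sum c_iq_i\le Kb$ and an opponent chooses $Q$ with $c(Q)\le b$. We pay $\mathbb E_W\sum_{i\in Q\setminus P}s_i$.

Given a mixed strategy of the opponent, let $\mu_i=\Pr(i\in Q)$ and answer with $q_i=\min(1,K\mu_i)$. This answer is feasible. Outside $P$ we have $\mu_i=q_i/K$, so by (iii) the expected payment is at most $d\Lambda/K=\varepsilon/2$.

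The opponent has finitely many pure strategies. By the minimax theorem, some finite mixture of vectors $q$ therefore pays at most $\varepsilon$ against every $Q$. Markov's inequality completes the proof. ■

We call this the *$(d,\varepsilon)$-plan* for $W$.

### 4.3. *General networks*

The policy keeps a weight on each working set. In every round it samples one working set, the *pivot*, and compares all working sets with it. Put

$$\varepsilon=\frac1{400},\qquad\Lambda=\Lambda(2r,\varepsilon),\qquad k=\lceil r\Lambda/\varepsilon\rceil,\qquad R=\lceil100\,r\ln m\rceil .$$

Let $D$ be the set surveyed before the round, and let $\pi$ be the distribution on working sets that is proportional to the weights. Each working set $Y$ has two plans on $N\setminus D$.

The *first plan* of $Y$ is the $(2r,\varepsilon)$-plan for $W(Y\cup Y_1)$, where $Y_1$ has distribution $\pi$. Now let $(Y_1,A_1),\dots,(Y_k,A_k)$ be independent pairs, where $Y_l$ has distribution $\pi$ and $A_l$ is drawn from the first plan of $Y_l$. Put

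$$J=A_1\cup\dots\cup A_k,\qquad F=A_2\cup\dots\cup A_k .$$

The *second plan* of $Y$ is the $(2r,\varepsilon)$-plan for the subspace obtained from $W(Y\cup Y_1)$ by setting all coordinates outside $J$ to zero. Both plans depend on the distribution of the pairs and not on their realized values.

A *triple* $(Y,A,B)$ consists of a working set and independent draws from its two plans. We say that $(Y,A,B)$ *withstands* $(Y',A',B')$ if, with $G=A\setminus(B'\cup F)$, the set

$$\{\sigma\in[0,1]^G:\ Y\text{ covers }Y'\text{ on }H(D\cup A,\ t[G\leftarrow\sigma])\}$$

has positive measure. Thus $Y$ must accept the true values on $A\cap(B'\cup F)$, but may choose favorable values on the rest of $A$.

**Algorithm Shrink** (one phase, with budget $b$)

*Step 1.* Give every working set weight 1. Perform Steps 2–4 for $R$ rounds.

*Step 2.* Draw the pairs $(Y_l,A_l)$, and draw $B_1$ from the second plan of $Y_1$. The pivot is $(Y_1,A_1,B_1)$. Independently, draw a triple $(Y,A_Y,B_Y)$ for every working set $Y$. Survey $J\cup B_1$, and put $D_1=D\cup J\cup B_1$.

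*Step 3.* Leave the weight of $Y$ unchanged if its triple withstands the pivot and the pivot does not withstand its triple. Otherwise halve the weight.

*Step 4.* Call the members of $V'(D)\setminus Y_1$ *rivals*. On $N\setminus D_1$, form the $(r,\varepsilon/(4r+4))$-plan for $W(Y_1\cup\{x\})$, where $x$ is a uniformly chosen rival. Draw a set $C$ from this plan and survey it.

Both tests in Step 3 use only surveyed values. Rivals exist because $|V'(D)|>r$.

For the analysis, suppose that $\mathrm{OPT}_r(t)\le b$. Fix, as functions of $t$, a set $Q^*$ with $c(Q^*)\le b$ and a working set $X$ that is unionwise permanent on $H(Q^*,t)$. In a given round, write $Q=Q^*\setminus D$.

We list the ways in which a round can go wrong. For a working set $Y$, consider the disjoint sets

$$G_l(Y)=A_l\setminus\Big(B_Y\cup\bigcup_{h\ne l}A_h\Big),\qquad l=1,\dots,k.$$

Apply Lemma 4 to these sets, with subspace $W(Y)$, constant $\Lambda$ and all $q_l=1$. Make the choice of $\omega$ and $s$ depend only on $Y$ and the unordered family of nonempty sets, and give empty sets $s_l=0$. Let $\tilde t$ equal $t$ on $B_1\cup F$ and $1/2$ elsewhere.

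The round is *unlucky for $Y$* if one of the following occurs:

- $A_Y$ is not lucky for $\tilde t$;
- $B_Y$ is not lucky for $t$;
- (2) fails for the sets $G_l(Y)$;
- $C$ is not lucky for $t$ in the subspaces of more than a fraction $1/(4r+4)$ of the rivals.

These events are determined by the random choices and by the values surveyed up to the end of the round. Given the history at the start of the round, each has probability at most $\varepsilon$. This follows from Lemma 5, together with Markov's inequality for the last event.

The round is *inadequate* if one of the following occurs:

- $A_X$ is not adequate for $Q$;
- $B_X$ is not adequate for $Q$;
- $s_1=1$ for the sets $G_l(X)$;
- $C$ is not adequate for $Q\setminus D_1$ in the subspaces of more than a fraction $1/(4r+4)$ of the rivals.

Given $t$ and the history at the start of the round, each has probability at most $\varepsilon$. For the first, second and fourth events, use Lemma 6, again with Markov's inequality for the fourth. For the third, the sets $A_l$ are exchangeable and independent of $B_X$, so (iii) gives $\mathbb E s_1\le r\Lambda/k\le\varepsilon$.

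**Lemma 7.** *Suppose that a completed round is neither inadequate nor unlucky for $X$. If the weight of $X$ is halved in this round, then*

$$|V'(D_1\cup C)|-r\le\tfrac12\big(|V'(D)|-r\big).$$

**Proof.** The proof has three parts.

*(a) The triple of $X$ withstands the pivot.* Let $P$ be the sure part of $A_X$, and let $G=A_X\setminus(B_1\cup F)$. The set $X$ is unionwise permanent on $H(D\cup Q,t)$. By (T2), there is a set of values $\sigma$ on $G\cap P$, of positive measure, for which $X$ remains unionwise permanent on $H(D\cup Q,t^\circ)$, where $t^\circ=t[G\cap P\leftarrow\sigma]$.

Obtain $t'$ from such a $t^\circ$ by putting arbitrary values in $[1/4,3/4]$ on $G\setminus P$. On $A_X\setminus P$, each coordinate of $t'$ gives at least half the gain of the same coordinate of $\tilde t$. Luck therefore gives $\Gamma_{t'}\ge\theta$. The vectors $t'$ and $t^\circ$ agree on $D\cup P$, so by (3),

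$$g_{t'}(D\cup A_X,a)\ge g_{t^\circ}(D\cup P,a)+\theta(a)\ge g_{t^\circ}(D\cup Q,a)\qquad(a\in W(X\cup Y_1)).$$

By Lemma 2, $X$ covers $Y_1$ on $H(D\cup A_X,t')$. The values on $G$ constructed in this way form a set of positive measure, which proves (a).

*(b) The set $Y_1$ is unionwise permanent on $H(D_1\cup Q,t)$.* Since the weight of $X$ is halved, (a) implies that the pivot withstands the triple of $X$. Write

$$G_l=G_l(X),\qquad G_*=\bigcup_lG_l,\qquad O=D\cup\big((Q\cup J)\setminus G_*\big).$$

Applied to the second plan, (4) gives $g_t(B_X\cap J,a)\ge g_t(Q\cap J,a)$ for $a\in W(X\cup Y_1)$. The set $O$ contains the disjoint sets $D$, $Q\setminus J$ and $B_X\cap J$. Hence $g_t(O,a)\ge g_t(D\cup Q,a)$ on this subspace. By Lemma 2,

$$X\text{ covers }Y_1\text{ on }H(O,t). \tag{5}$$

The free coordinates in the pivot's test are $A_1\setminus(B_X\cup F)=G_1$. So, for a set of $\sigma$ of positive measure, the vector $t'=t[G_1\leftarrow\sigma]$ satisfies

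$$Y_1\text{ covers }X\text{ on }H(D\cup A_1,t'). \tag{6}$$

By (T1), the values of $\sigma$ for which two costs agree at $t'$ form a null set. Choose $\sigma$ so that (6) holds and all costs at $t'$ differ.

The box $H_1=H(O\cup G_1,t')$ lies in both boxes of (5) and (6). Hence the minimum costs over $X$ and over $Y_1$ agree on $H_1$. Points at which all costs differ are dense in $H_1$, and at such a point the two minima are attained by the same solution. By continuity, $X\cap Y_1$ covers $X$ on $H_1$.

It remains to replace the chosen values $\sigma$ by true ones. Since $s_1<1$ and (2) holds for the sets $G_l$, we have

$$g_t(G_*,a)\ge\theta(a)\ge\|a\|_{G_1}\ge g_{t'}(G_1,a)\qquad(a\in W(X)).$$

The vectors $t$ and $t'$ agree on $O$. Lemma 2 with $Z=X$ now shows that $X\cap Y_1$ covers $X$ on $H(O\cup G_*,t)=H(D\cup Q\cup J,t)$. The set $X$ is unionwise permanent on this box, so $Y_1$ is too. The box contains $H(D_1\cup Q,t)$, which proves (b).

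*(c) Most rivals are removed.* For all but a fraction $1/(2r+2)$ of the rivals $x$, the draw $C$ is both adequate and lucky. For each such $x$, part (b), inequality (4) and Lemma 2 show that $Y_1$ covers $\{x\}$ on $H(D_1\cup C,t)$. Hence $x\notin V'(D_1\cup C)$.

Write $|V'(D)|=r+e$, where $e\ge1$. There are at most $r+e\le(r+1)e$ rivals, so at most $e/2$ of them remain. Every other member of $V'(D_1\cup C)$ belongs to $Y_1$. ■

**Theorem 1.** *For any $m$ affine cost functions, positive survey costs, $1\le r<m$ and $\tau$-balanced distribution, running Algorithm Shrink in phases gives a policy with ratio*

$$O\big(r^5\tau^{-2}\log^2(2/\tau)\log m\big).$$

*The implied constant is absolute.*

**Proof.** We verify the hypotheses of Lemma 3. Both $\Lambda$ and $\Lambda(r,\varepsilon/(4r+4))$ are $O(r\tau^{-1}\log(2/\tau))$. By Lemma 6, Step 2 has expected cost at most $(k+1)4r\Lambda b/\varepsilon$, and Step 4 has expected cost $O(r^3\tau^{-1}\log(2/\tau))\,b$. Multiplying by $R$ gives the required bound on the cost of a phase.

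Let $M_j$ be the total $\pi$-probability of the working sets whose weights are halved in round $j$. Put $M_j=1$ if the policy has already stopped. Given $t$, $F$ and the past, the pivot and the triple of a $\pi$-random working set are independent and identically distributed. For any two triples, the condition for keeping the weight in Step 3 holds in at most one of the two orders. Hence $M_j$ has conditional mean at least $1/2$.

Given the history at the start of the phase, consider three events.

1. $\sum_jM_j\le R/3$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-R/18}<0.03$.
2. $\mathrm{OPT}_r\le b$ and at least $R/10$ rounds are inadequate. By Markov's inequality, this has probability at most $40\varepsilon=0.1$.
3. For some working set $Y$, at least $R/10$ rounds are unlucky. By the Chernoff bound and a union bound, this has probability at most $m^r\exp(-R/10+4(e-1)\varepsilon R)\le m^{-7r}<0.01$.

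Suppose that none of these events occurs, that $\mathrm{OPT}_r\le b$, and that the phase ends without stopping. Let $z$ be the number of times the weight of $X$ is halved. The total weight starts at no more than $m^r$ and is multiplied by $1-M_j/2$ in round $j$. Thus $2^{-z}\le m^re^{-R/6}$, which gives $z>0.22R$.

On the other hand, $|V'|-r$ never increases and stays between 1 and $m$, so it can be halved at most $\log_2m$ times. Lemma 7 then gives

$$z\le R/10+R/10+\log_2m<0.22R,$$

a contradiction. The failure probability is therefore below $1/4$, and Lemma 3 applies. ■

**Corollary 1.** *For uniformly distributed demands on any $n$-vertex network, Problem (1) has a survey policy with ratio $O(r^5\log n)$. For the $p$-median problem, where the target is a list of $r$ vertex sets of size $p$, the ratio is $O(r^5p\log n)$.*

**Proof.** There are at most $n$ solutions in the first case and at most $n^p$ in the second. Their costs are linear in the demands. ■

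### 4.4. *Lower bounds*

**Theorem 2.** *The following bounds hold for Problem (1) with independent demands and suitable survey costs. They apply to every policy, even one that knows the distribution.*

(i) *For every $r$ and $\tau$ and all sufficiently large $n$, some network with at most $n$ vertices and a $\tau$-balanced distribution forces a ratio of at least $(\ln n)/(6\tau)$.*

(ii) *For every $r$ and all sufficiently large $n$, some network with at most $n$ vertices and uniform demands forces a ratio of $\Omega(\log n/\log\log n)$.*

(iii) *For every $r\ge2$, some network with $4r+6$ vertices and uniform demands forces a ratio of at least $r/(8\ln r)$.*

**Proof.** By Lemma 1, it suffices to give affine instances.

*The construction for (i) and (ii).* Let $\ell\to\infty$, with $r$ and $\tau$ fixed. The quantities $k$, $L$ and $\rho$ are specified below. Take $M$ groups of $k$ identically distributed parameters $t_{jh}$, each with survey cost 1. Put $\beta=\Pr(t_{jh}>1/2)$ and $M=\lceil\beta^{-2k}\rceil$.

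A *transversal* $y$ picks one entry $y(j)$ from each group. Call a set of at most $L$ entries *thin* if a uniformly random transversal avoids it with probability at least $\rho$. There are at most $(Mk+1)^L$ thin sets. Random sampling therefore gives a family $\mathcal Y$ of at most $\lceil(L\ln(Mk+1)+1)/\rho\rceil$ transversals such that every thin set is avoided by some member of $\mathcal Y$.

The solutions are:

- solution 0, with $f_0=1/2$;
- each $y\in\mathcal Y$, with $f_y=\sum_jt_{j,y(j)}$;
- $r-1$ extra solutions $z$, with $f_z=M+1-(M+2)v_z$.

Each $v_z$ is a uniform parameter with survey cost $L+1$. While no $v_z$ has been surveyed, every extra solution belongs to $V'$.

Except with probability $\exp(-\beta^{-k})$, some group has all its entries above $1/2$. Surveying that group makes solution 0 and the extra solutions unionwise permanent. For the parameters below, the exceptional event contributes $o(1)$ to the expected benchmark. Hence $\mathbb E\,\mathrm{OPT}_r\le k+o(1)$.

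When such a group exists, solution 0 also belongs to $V'$ as long as no $v_z$ has been surveyed. A policy that has spent at most $L$ then cannot stop if the surveyed entries of some $y\in\mathcal Y$ sum to less than $1/2$. We show that, with probability $1-o(1)$, there is such a $y$ after the first $L$ surveys of entries. The ratio is then at least $(1-o(1))L/k$. These surveys touch at most $L$ groups, and the groups, listed in order of first contact, are independent samples.

*(i)* Let each entry be uniform on $(1-\eta,1)$ with probability $\tau$, and uniform on $(0,\eta)$ otherwise. Here $\eta=1/(4M)$ and $\beta=\tau$. This distribution is $\tau$-balanced. Take

$$k=\lceil\sqrt\ell\,\rceil,\qquad L=\lfloor\ell k/\tau\rfloor,\qquad\rho=e^{-4\ell}.$$

With probability $1-o(1)$, at most $2\ell k$ surveyed entries exceed $1/2$. The probability that some touched group has more than $3k/4$ entries above $1/2$ is at most $Le^{-k/8}=o(1)$. Since $1-u\ge e^{-2u}$ on $[0,3/4]$, the surveyed entries above $1/2$ form a thin set. A transversal avoiding them has surveyed sum at most $M\eta=1/4$.

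The network has at most $e^{4\ell+o(\ell)}$ vertices. Taking $\ell=\lfloor(\ln n)/5\rfloor$ proves (i).

*(ii)* Let the entries be uniform, and take

$$k=2\lceil50\ell\ln\ell\rceil,\qquad L=\ell k,\qquad\rho=e^{-2\ell}(8\ell)^{-2\ell}.$$

Except with probability $Le^{-k/(32\ell)}=o(1)$, every touched group has at least $k/(8\ell)$ entries below $1/(4\ell)$. Call a group *heavy* if more than half of it has been surveyed. There are fewer than $2\ell$ heavy groups.

Consider all surveyed entries of the other groups, together with the surveyed entries of heavy groups that are at least $1/(4\ell)$. This set is thin, and a transversal avoiding it has surveyed sum below $1/2$. The ratio is at least $(1-o(1))\ell$, and the network has $e^{O(\ell\log\ell)}$ vertices.

*(iii)* Put $\delta=2(\ln r)/r$. Take $r$ solutions $f_h=t_h$ and $r+1$ solutions $f_y=\delta+v_y$. A survey of $t_h$ costs 1, and a survey of $v_y$ costs $r$.

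Except with probability $r^{-2}$, some $t_h$ is at most $\delta$, and surveying it makes the first $r$ solutions unionwise permanent. Surveying everything costs at most $2r^2$. Thus $\mathbb E\,\mathrm{OPT}_r\le3$.

Until a policy finds such a $t_h$ or surveys some $v_y$, all of the last $r+1$ solutions belong to $V'$. Its expected cost is therefore at least $(1-(1-\delta)^r)/\delta\ge3r/(8\ln r)$. ■

**Corollary 2.** *For every fixed $r$ and $\tau$, the best ratio that can be guaranteed for Problem (1) on networks with at most $n$ vertices and $\tau$-balanced demands is $\Theta(\log n)$.*

### 4.5. *Tree networks*

Let the network be a tree $T$ in which every vertex of degree at most two has $u_i>0$. Demir *et al.* obtain this condition by preprocessing. A *branch* at $v$ is a component of $T-v$. We use the majority rule (Goldman, 1971; Demir *et al.*, 2005, Lemma 1): a vertex is the unique median exactly when each of its branches carries less than half of the total weight.

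Assume $N\ne\emptyset$. Almost surely no edge divides the true weight equally. Points with a unique median are then dense in $H(S,t)$, and $V'(S)$ consists of the vertices that occur as such medians.

**Lemma 8.** *A vertex $v$ lies outside $V'(S)$ if and only if some branch at $v$ carries at least half of the total weight throughout $H(S,t)$.*

**Proof.** Sufficiency follows from the majority rule. For necessity, consider the relative interior of the box, where every vertex with $u_i>0$ has positive weight. Two branches cannot both carry half of the weight there. Indeed, either $v$ has degree two and positive weight, or a third branch contains a leaf of positive weight.

The sets on which the different branches carry at least half of the weight are therefore disjoint and relatively closed. If $v\notin V'(S)$, they cover the relative interior, which is connected. One of them must be the whole relative interior, and continuity extends the inequality to the box. ■

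**Algorithm Tree** (one phase, with budget $b$)

*Step 1.* List the unsurveyed $i\in N$ with $c_i\le b$ in non-increasing order of $(u_i-l_i)/c_i$.

*Step 2.* Survey them in this order until the phase has spent at least $30b/\tau$ or the list is exhausted.

**Theorem 3.** *Let $T$ be a tree in which every vertex of degree at most two has $u_i>0$, and let the demands be $\tau$-balanced. Running Algorithm Tree in phases gives ratio at most $244/\tau$ for every $r$. The survey order is computed in polynomial time and depends neither on $r$ nor on the survey results.*

**Proof.** A phase costs at most $(30/\tau+1)b\le30.5\,b/\tau$. Let $D$ be the set surveyed before the phase, and let $S$ be the set chosen in Step 2. Suppose that $c(Q^*)\le b$ and $|V'(Q^*)|\le r$, and put $Q=Q^*\setminus D$. If the list is exhausted, then $Q\subseteq S$ and the policy stops.

Otherwise, order $S$ by a depth-first preorder of $T$. Split it into three consecutive blocks, each of cost at least $(10/\tau-1)b$. Call the phase *good* if every block satisfies both

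$$\sum c_it_i\ge2b\qquad\text{and}\qquad\sum c_i(1-t_i)\ge2b.$$

After division by $b$, the terms of each sum lie in $[0,1]$, and their conditional means have lower bounds totaling at least $9.5$. Each of the six inequalities thus fails with probability at most $e^{2-9.5(1-1/e)}<0.02$. The phase is good with probability above $3/4$.

Assume that the phase is good, and let $T'$ be any branch. Let $a$ be the gradient, with respect to $t$, of $w(T')-w(T\setminus T')$. Then $|a_i|=u_i-l_i$. Put $\xi_i=t_i$ on $T'$ and $\xi_i=1-t_i$ elsewhere.

Either $T'$ or its complement is an interval of the preorder, so some block lies entirely on one side. Hence $\sum_{i\in S}c_i\xi_i\ge2b$. With $\lambda=\min_{i\in S}(u_i-l_i)/c_i$, we obtain

$$g_t(S\setminus Q,a)\ge\lambda\sum_{i\in S\setminus Q}c_i\xi_i\ge\lambda b\ge\|a\|_{Q\setminus S}.$$

The last inequality holds because the members of $Q\setminus S$ come later in the list and cost at most $b$ in total.

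It follows that $g_t(D\cup S,a)\ge g_t(Q^*,a)$. Any branch that carries at least half of the weight throughout $H(Q^*,t)$ therefore does so throughout $H(D\cup S,t)$. By Lemma 8, $V'(D\cup S)\subseteq V'(Q^*)$, and the policy stops. Lemma 3 gives the ratio $8\cdot30.5/\tau=244/\tau$. ■

## 5. Conclusions

For balanced demand distributions, an oversized unionwise permanent solution can be reduced to any fixed size $r$ at an expected survey cost within a logarithmic factor of the cost in hindsight. This holds on every network, and on general networks the logarithm cannot be removed. On trees that meet the degree condition of Theorem 3, ordering the vertices by interval width per unit cost within doubling budgets gives a factor that depends only on $\tau$. A regret threshold does not admit a logarithmic guarantee.

Three questions remain. For uniform demands, the dependence on $r$ lies between $r/\log r$ and $r^5$, and the dependence on $n$ lies between $\log n/\log\log n$ and $\log n$. Algorithm Shrink keeps a weight for every working set, and we have not shown that its guarantee can be attained in polynomial time. Finally, Corollary 1 counts complete $p$-facility configurations. It would be useful to have a bound polynomial in $r$ when the target is instead a pool of $r$ individual sites from which the $p$ facilities are later chosen.

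## References

Abtahi, M., Rahimian, H. and Khademi, A. (2026) A two-stage stochastic facility location problem with endogenous demand learning. arXiv:2609.37489.

Averbakh, I. and Berman, O. (2000) Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing*, **12**, 104–110.

Blum, M. and Impagliazzo, R. (1987) Generic oracles and oracle classes. *Proceedings of the 28th IEEE Symposium on Foundations of Computer Science*, 118–126.

Carr, R.D., Fleischer, L.K., Leung, V.J. and Phillips, C.A. (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*, 106–115.

Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P. and Sahai, A. (2002) Query strategies for priced information. *Journal of Computer and System Sciences*, **64**, 785–819.

Cheng, Y., Jiang, Z., Munagala, K. and Wang, K. (2020) Group fairness in committee selection. *ACM Transactions on Economics and Computation*, **8**(4).

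Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015) Uniform sampling for matrix approximation. *Proceedings of the 6th Conference on Innovations in Theoretical Computer Science*, 181–190.

Demir, M.H., Tansel, B.Ç. and Scheuenstuhl, G.F. (2005) Tree network 1-median location with interval data: a parameter space-based approach. *IIE Transactions*, **37**, 429–439.

Deshpande, A., Hellerstein, L. and Kletenik, D. (2016) Approximation algorithms for stochastic submodular set cover with applications to Boolean function evaluation and min-knapsack. *ACM Transactions on Algorithms*, **12**(3).

Erlebach, T., Hoffmann, M. and Kammer, F. (2016) Query-competitive algorithms for cheapest set problems under uncertainty. *Theoretical Computer Science*, **613**, 51–64.

Ghuge, R., Gupta, A. and Nagarajan, V. (2021) Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687.

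Goldman, A.J. (1971) Optimal center location in simple networks. *Transportation Science*, **5**, 212–221.

Hakimi, S.L. (1964) Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research*, **12**, 450–459.

Kahan, S. (1991) A model for data in motion. *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 267–277.

Littlestone, N. and Warmuth, M.K. (1994) The weighted majority algorithm. *Information and Computation*, **108**, 212–261.

Megow, N. and Schlöter, J. (2023) Set selection under explorable stochastic uncertainty via covering techniques. arXiv:2211.01097.
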